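# Optimal Error Bounds for Function Emulation of Doubly Intractable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The function emulation algorithm of Park and Haran estimates an intractable normalising function $Z$ at $d$ particles from $N$ simulations. It fits a Gaussian process to the estimates by maximum likelihood and runs a Markov chain with the fitted surface. Their error bound has no rates, and later convergence theory requires the covariance parameters to be fixed or constrained. We analyse the algorithm with random particles and with the sill, range and nugget estimated without constraints. After a truncation of the emulator, the expected total variation error is $O(N^{-1/2}+d^{-s/p})$. Here $p$ is the parameter dimension and $s$ is the smoothness of $\log Z$, which can be any positive value up to that of the kernel. Smooth models need no truncation. For them we also reduce the constant in the Monte Carlo term from $(K/k)^2$ to $(K/k)^{1/2}$, where $k$ and $K$ bound the unnormalised model. Lower bounds show that both rates and this power of $K/k$ are optimal. The main tool is a deterministic oracle inequality for maximum likelihood kriging.

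*Keywords: doubly intractable distributions; Gaussian processes; maximum likelihood; importance sampling; minimax rates*

## 1 Introduction

Many models for networks, lattice data and point patterns are specified through an unnormalised density $h(x\mid\theta)$, with $\theta\in\Theta\subset\mathbb R^p$. The normalising function $Z(\theta)=\int h(y\mid\theta)\,\mu(dy)$ cannot be computed, although one can simulate from the distribution $P_\theta$ with density $h(\cdot\mid\theta)/Z(\theta)$. For data $x$ and a prior density $\pi_0$, the posterior
$$
\pi(\theta)\propto \pi_0(\theta)\,h(x\mid\theta)/Z(\theta)
$$
is called doubly intractable.

Park and Haran (2020) replace $\log Z$ by a Gaussian process emulator, trained at $d$ parameter values on importance sampling estimates of size $N$. Their Theorem 1 states that the resulting Metropolis–Hastings kernel satisfies
$$
\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\le M\rho^n+\epsilon(N)+\epsilon(d),
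$$
where the last two terms tend to zero. They leave open how fast.

Combining a Monte Carlo bound with an interpolation bound does not answer this question, because the algorithm estimates its covariance parameters. If the range tends to zero, or the nugget dominates the sill, the emulator collapses to its linear trend. No error bound can therefore hold uniformly in these parameters, and one must show that the likelihood avoids the bad values. The particles are also random, so some lie very close together, and the values attached to them are inexact.

We show that maximum likelihood overcomes these difficulties. For every vector of training values, the fitted emulator balances fit and smoothness as well as an optimally tuned smoother, up to a constant (Proposition 1). This gives explicit rates for both error terms, with no logarithmic loss and no continuity assumption on $h$ (Theorem 1). It also gives a bound that needs no upper or lower bound on $h$ (Theorem 2). No procedure with the same resources has better rates (Theorem 3).

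Section 2 reviews earlier bounds. Section 3 describes the algorithm and states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Computational Methods

### 2.1 Monte Carlo Approximations for Doubly Intractable Distributions

Haran, Kang and Park (2026) review the available algorithms. Perturbation bounds for chains with approximate acceptance probabilities are given by Alquier et al. (2016) and, for pre-computed simulations, by Boland, Friel and Maire (2018).

The closest result on $\epsilon(N)$ is due to Habeck, Rudolf and Sprungk (2020). They compare the stationary distributions directly, as we do. When $k\le h\le K$, their bound for importance sampling has order $(K/k)^2N^{-1/2}$. They do not consider an emulation step.

For one-parameter exponential families, Harris and Kolmogorov (2024) and Guo et al. (2026) study how many simulations are needed to estimate ratios of $Z$. Our lower bound in $N$ borrows their device of perturbing the unknown multiplicities of configurations.

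### 2.2 Function Emulation

Stuart and Teckentrup (2018) bound the posterior error caused by a Gaussian process emulator with a fixed kernel. Helin et al. (2023) treat random designs. The closest results on $\epsilon(d)$ are those of Teckentrup (2020) and Wynne, Briol and Girolami (2021). The first allows estimated hyperparameters, provided that they stay in a compact set. The second allows corrupted function values, but also needs uniform control of the kernel and obtains rates by prescribing the nugget. Both assume smoothness above $p/2$ and attain the optimal rate on quasi-uniform designs. Neither uses the fact that the estimates maximise a likelihood.

Maximum likelihood for deterministic functions has been studied for the scale parameter (Karvonen et al., 2020) and the smoothness parameter (Karvonen, 2023). Karvonen and Oates (2023) show that the estimated range can be infinite, so compactness is a real restriction. To our knowledge, no convergence rate was available when the range and the nugget are both estimated freely.

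Several of our tools are known. The profile likelihood criterion is that of Wahba (1985). Wendland and Rieger (2005) identified the appropriate size of a deterministic nugget. The polynomial norming argument is standard in scattered data approximation (Wendland, 2005). Krieg and Sonnleitner (2024) showed that random points can attain optimal Sobolev rates, because it is the average size of the holes that matters.

## 3 Markov chain Monte Carlo Using a Maximum Likelihood Emulator

### 3.1 Outline

The algorithm has three steps: importance sampling at the particles, fitting the emulator, and running the chain. Its range parameter is unconstrained, so it is unaffected by a dilation of $\Theta$. We therefore take $\Theta$ to have volume one.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms on $\Theta$, and $H^s$ for the Sobolev space on $\mathbb R^p$. The space $H^s(\Theta)$ consists of restrictions to $\Theta$, with the quotient norm. Continuous versions are meant when $s>p/2$. Total variation distance is half the $L^1$ distance.

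### 3.2 The Function Emulation Algorithm

*Step 1.* Fix a reference point $\tilde\theta\in\Theta$ and draw $Y_1,\dots,Y_N$ independently from $P_{\tilde\theta}$. Put
$$
\widehat Z_{IS}(\theta)=\frac1N\sum_{l=1}^N\frac{h(Y_l\mid\theta)}{h(Y_l\mid\tilde\theta)},\qquad f_N=\log\widehat Z_{IS},\qquad f=\log\frac{Z}{Z(\tilde\theta)} .
$$
Compute $z_i=f_N(\theta^{(i)})$ at distinct particles $\theta^{(1)},\dots,\theta^{(d)}\in\Theta$.

*Step 2.* Model $z$ as Gaussian with mean $\mathbf t=(t(\theta^{(i)}))_i$ and covariance $\Sigma=\sigma^2\mathbf R_{\nu,\phi}+\tau^2I$. The trend $t$ ranges over $\mathcal T$, which is either the linear or the affine functions. The matrix $\mathbf R_{\nu,\phi}$ has entries $R_{\nu,\phi}(\theta^{(i)}-\theta^{(j)})$, where
$$
R_{\nu,\phi}(w)=\int e^{\mathrm i\omega\cdot w/\phi}S_\nu(\omega)\,d\omega,\qquad S_\nu(\omega)\propto(1+|\omega|^2)^{-\nu-p/2},
$$
is the Matérn correlation. The range $\phi>0$ is unrestricted, and so are $\sigma^2,\tau^2\ge0$, except that they are not both zero. The smoothness $\nu$ lies in a compact set $\mathcal I\subset(0,\infty)$. Park and Haran use $\mathcal I=\{3/2\}$.

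Choose, measurably, any parameter value whose log-likelihood is within $d$ of the supremum. An exact maximiser need not exist or be found. The emulator is
$$
\hat f(\theta)=t(\theta)+\sigma^2\sum_{i=1}^d a_iR_{\nu,\phi}(\theta-\theta^{(i)}),\qquad a=\Sigma^{-1}(z-\mathbf t). \tag{1}
$$
If the supremum is infinite, then $z$ is fitted exactly by a polynomial of degree at most $J=\lceil\max\mathcal I+p/2\rceil$ (see Appendix A.2). In that case let $\hat f$ be such a polynomial.

*Step 3.* Run Metropolis–Hastings with proposal density $q$ and target $\hat\pi_{GP}\propto\pi_0\,h(x\mid\cdot)\,e^{-\hat f}$. Call its kernel $\widehat P_{GP}$.

### 3.3 Theoretical Results

The first three assumptions are those of Park and Haran. The fourth adds to their compactness assumption a condition that holds for boxes, convex bodies and Lipschitz domains. The fifth covers the two kinds of particles they use (Section 3.4).

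**Assumption 1.** $1/c_p\le\pi_0\le c_p$ on $\Theta$.

**Assumption 2.** $1/c_q\le q(\theta'\mid\theta)\le c_q$ on $\Theta\times\Theta$.

**Assumption 3.** $0<k\le h\le K$. We write $\Gamma=K/k$.

**Assumption 4.** $\Theta$ is compact. For some $\kappa>0$, all $\theta\in\Theta$ and all $r\le1$, the set $\Theta\cap B(\theta,r)$ contains an axis-parallel cube of side $\kappa r$.

**Assumption 5.** The particles are independent of $\tilde\theta$ and the simulations, and one of the following holds.

1. Given its predecessors, each particle has a density on $\Theta$ lying between $1/c_\psi$ and $c_\psi$.
2. $\Theta$ is a box and the particles form a Latin hypercube sample.

Fix any $\nu_0\in\mathcal I$ and put $m=\nu_0+p/2$. The algorithm does not use $\nu_0$, so the results hold for every such choice. Define
$$
\epsilon(d)=\inf_{t\in\mathcal T,\ u\in H^m}\Big\{\|f-t-u\|_2+d^{-m/p}\big(1+\|u\|_{H^m}\big)\Big\}.
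$$

**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $\rho=1-(e^2c_pc_q\Gamma^3)^{-1}$. In each case below there is a random variable $\Delta$, determined by Steps 1 and 2, such that almost surely*
$$
\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\le\rho^n+\Delta\qquad\text{for all }n\text{ and }\theta_0 .
$$

*(a) If $\hat f$ is truncated to $[-\log\Gamma,\log\Gamma]$, then for all $N,d\ge1$,*
$$
\mathbb E\Delta\le C\{N^{-1/2}+\epsilon(d)\}.
$$
*For every model, $\epsilon(d)\to0$. If $f\in H^s(\Theta)$ with $0<s\le m$, then $\epsilon(d)\le C(1+\|f\|_{H^s(\Theta)})\,d^{-s/p}$.*

*(b) Suppose $\|h(y\mid\cdot)\|_{H^m(\Theta)}\le Bk$ for all $y$, and do not truncate $\hat f$. Then $\mathbb E\Delta\le C(N^{-1/2}+d^{-m/p})$, and $\Delta\to0$ almost surely as $N,d\to\infty$. If $\tilde\theta$ is chosen by the pilot run of Section 3.4 and $N\ge C_0\Gamma\log^2(2\Gamma)$, then*
$$
\mathbb E\Delta\le C_0\sqrt{\Gamma/N}+C\,d^{-m/p}. \tag{2}
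$$

*Here $C_0$ is an absolute constant. The constant $C$ depends only on $\Theta$, $\mathcal I$, the constants in the assumptions and, in (b), on $B$.*

In part (a), $\epsilon(d)$ depends only on the true normalising function. The importance sampling surface may be discontinuous, and $N$ and $d$ need not be related.

The ratio $\Gamma$ is usually very large for large data sets. The next result does not involve it. Put $\gamma=2\max\mathcal I+p+1$.

**Theorem 2.** *Suppose Assumptions 2, 4 and 5 hold and $\pi$ is bounded. Suppose that*
$$
V=\int_\Theta\chi^2(P_\theta\,\|\,P_{\tilde\theta})\,d\theta\qquad\text{and}\qquad B_f=\inf_{t\in\mathcal T}\|f-t\|_{H^m(\Theta)}
$$
*are finite, and let $\varepsilon=\sqrt{V/N}+B_f\,d^{-m/p}$. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha,\Theta,\mathcal I,c_\psi$, with the following property. If $d\ge C_\alpha$ and $C_\alpha\varepsilon^2d(\log d)^{\gamma/p}\le1$, then with probability at least $1-\alpha$ the untruncated algorithm satisfies, for all $n$ and $\theta_0$,*
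$$
\|\pi-\delta_{\theta_0}\widehat P_{GP}^{\,n}\|_{TV}\le\Big(1-\frac1{e^2c_q\sup\pi}\Big)^n+C_\alpha\|\pi\|_2\,\varepsilon .
$$

Since $m>p/2$, the condition on $\varepsilon$ holds once $d$ is large and $N$ exceeds a multiple of $Vd(\log d)^{\gamma/p}$.

To state the lower bounds, we define an *$(N,d)$-procedure*. It is told $\Theta$, $\pi_0$ and $h(x\mid\cdot)$, but not $\mu$. It selects at most $d$ parameter values and simulates at most $N$ data sets at those values. It may evaluate $h$ at any of these data sets and parameter values. All choices may be adaptive and randomised. It returns a probability measure $\hat\pi$.

**Theorem 3.** *Let $\Theta=[0,1]^p$ with the uniform prior.*

*(a) For every $\Gamma\ge2$ and every $(N,\infty)$-procedure, there is a model with $K/k\le\Gamma$ and with $h$ infinitely differentiable in $\theta$, for which*
$$\mathbb E\|\pi-\hat\pi\|_{TV}\ge c\min\{1,\sqrt{\Gamma/N}\}.$$

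*(b) For every $s>0$ and every $(\infty,d)$-procedure, there is a model with $1/2\le h\le2$, and with $\log Z$ and all $h(y\mid\cdot)$ of $H^s(\Theta)$ norm at most $C$, for which*
$$\mathbb E\|\pi-\hat\pi\|_{TV}\ge c\,d^{-s/p}.$$

*The constants depend only on $p$ and, in (b), on $s$.*

Steps 1 and 2 form an $(N,d+1)$-procedure. With the pilot run they form a $(2N,d+\lceil\Gamma^5\rceil)$-procedure. Hence the exponents of $N$ and $d$ in Theorem 1, and the factor $\sqrt\Gamma$ in (2), cannot be improved.

Park and Haran's second algorithm fits the Gaussian process to the log-likelihood estimates $\log h(x\mid\theta^{(i)})-z_i$.

**Corollary 1.** *Theorem 1 holds for likelihood emulation, with $f$ replaced by $\log h(x\mid\cdot)-f$ and with truncation to $[\log(k/\Gamma),\log(K\Gamma)]$ in part (a).*

### 3.4 Pre-MCMC Details

Park and Haran take as particles either a Latin hypercube sample on a box or the accepted values of a double Metropolis–Hastings run (Liang, 2010). The first is case 2 of Assumption 5, with that box as $\Theta$. For the second, Assumptions 1–3 bound every acceptance probability below by $\alpha_0=(c_pc_q\Gamma)^{-2}$. The next accepted value therefore has a conditional density between $\alpha_0/c_q$ and $c_q/\alpha_0$. So case 1 holds, however inaccurate the inner sampler is.

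Bound (2) uses a reference point at which $Z$ is nearly minimal. The following pilot run finds one.

1. Draw $\lceil\Gamma^5\rceil$ candidates independently from the prior, and let $v$ be the first.
2. Simulate $n_0=\lceil C_1\Gamma\log(2\Gamma)\rceil$ data sets at $v$, where $C_1$ is a large absolute constant. Estimate $Z(\theta)/Z(v)$ at every candidate by importance sampling.
3. If some estimate is at most $1/4$, move $v$ to that candidate and return to step 2. Otherwise stop. In any case stop after $\lfloor\log_2\Gamma\rfloor+1$ rounds, and output $\tilde\theta=v$.

The pilot uses $O(\Gamma\log^2(2\Gamma))$ simulations, whatever $N$ and $d$ are.

## 4 Applications

### 4.1 Network Models

An exponential random graph model has a finite sample space and $h(y\mid\theta)=e^{\theta\cdot S(y)}$. On a box, Theorem 1(b) applies to the algorithm without modification. With the Matérn $3/2$ kernel the error is
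$$
O\big(N^{-1/2}+d^{-(p+3)/(2p)}\big).
$$
For the two-parameter model of Park and Haran, the second term is $d^{-5/4}$. Enlarging $\mathcal I$ gives any desired polynomial rate in $d$.

Theorem 2 shows when the constants stay bounded as the network grows. Let $\mathcal T$ be the affine functions and put $\Psi(\lambda)=\mathbb E_{\tilde\theta}\exp\{\lambda\cdot(S-\mathbb E_{\tilde\theta}S)\}\ge1$. With $\lambda=\theta-\tilde\theta$, we have $1+\chi^2(P_\theta\|P_{\tilde\theta})=\Psi(2\lambda)/\Psi(\lambda)^2$, and $f(\theta)-\log\Psi(\lambda)$ is affine. If $\Psi\le A$ on the ball of radius $2\operatorname{diam}\Theta$, then the derivatives of $\Psi$ on smaller balls are bounded in terms of $A$. Hence $V$ and $B_f$ are bounded in terms of $A$, $m$ and the rescaled box alone.

### 4.2 A Point Process with Unknown Interaction Radius

Consider a Strauss model with a fixed number of points in a bounded planar window,
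$$
h(y\mid\theta)=\exp\big(-\theta_1\,\#\{i<j:|y_i-y_j|\le\theta_2\}\big),
$$
with $\theta$ in a box. Assumption 3 holds, but $\widehat Z_{IS}$ jumps as $\theta_2$ varies. Arguments based on its continuity therefore do not apply.

The configurations with a pairwise distance in a given interval of length $\delta$ have measure $O(\delta)$. So $\log Z$ is Lipschitz and belongs to $H^1(\Theta)$. Theorem 1(a) gives the error $O(N^{-1/2}+d^{-1/2})$.

## 5 Discussion

Maximum likelihood tunes the emulator well enough to attain the optimal rates. It needs no bounds on the sill, range or nugget, and no knowledge of the smoothness of $Z$ or the size of the Monte Carlo error.

The results have several limitations. We do not know whether the truncation in Theorem 1(a) can be dropped for rough models. The constant multiplying $d^{-s/p}$ is not claimed to be sharp, and it depends on $p$. Optimality is in the worst case, so particular models may allow faster convergence. Step 1 assumes exact simulation; independent draws within total variation distance $\delta$ of $P_{\tilde\theta}$ add at most $N\delta$ to the expected error, by coupling. Finally, the proof uses a single range parameter, and kernels with one range per coordinate need a further argument.

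## Appendix A: Proof of Theorem 1

We use two elementary facts. First, if $\pi_1$ is a density and $\pi_2\propto\pi_1e^{-w}$, then
$$
\|\pi_1-\pi_2\|_{TV}\le\int\pi_1|e^{-w}-1|. \tag{3}
$$
Indeed, both densities are within $L^1$ distance $\int\pi_1|e^{-w}-1|$ of $\pi_1e^{-w}$. This is Theorem 2.1 of Habeck et al. (2020).

Second, a Metropolis–Hastings kernel $\widehat P$ with target $\hat\pi$ moves from $\theta$ to $\theta'$ with density
$$
\min\Big\{q(\theta'\mid\theta),\ q(\theta\mid\theta')\frac{\hat\pi(\theta')}{\hat\pi(\theta)}\Big\}\ge\frac{\hat\pi(\theta')}{c_q\sup\hat\pi}.
$$
Doeblin's argument then gives
$$
\|\hat\pi-\delta_{\theta_0}\widehat P^{\,n}\|_{TV}\le\{1-(c_q\sup\hat\pi)^{-1}\}^n. \tag{4}
$$

### A.1 Error of the Importance Sampling Step

Let $\hat\pi_{IS}\propto\pi_0h(x\mid\cdot)/\widehat Z_{IS}$ and $\zeta=e^{f_N-f}$. Given $\tilde\theta$, the variable $\zeta(\theta)$ is an average of $N$ independent copies of a variable that is at least $\Gamma^{-2}$, has mean one, and has second moment
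$$
m_2(\theta)=\frac{Z(\tilde\theta)}{Z(\theta)^2}\int\frac{h(y\mid\theta)^2}{h(y\mid\tilde\theta)}\,\mu(dy)\le\Gamma\,\frac{Z(\tilde\theta)}{Z(\theta)}\le\Gamma^2 .
$$
The lower tail inequality for nonnegative variables (Maurer, 2003) gives $\mathbb P(\zeta\le1/2)\le e^{-N/(8m_2)}$. Hence
$$
\mathbb E|\zeta(\theta)^{-1}-1|\le2\sqrt{m_2(\theta)/N}+\Gamma^2e^{-N/(8m_2(\theta))}\le5\Gamma^3N^{-1/2}. \tag{5}
$$
By (3), $\mathbb E\|\pi-\hat\pi_{IS}\|_{TV}\le5\Gamma^3N^{-1/2}$ for any reference point.

Now consider the pilot run. Call an estimate wrong if it exceeds $1/4$ while the true ratio is at most $1/8$, or if it is at most $1/4$ while the true ratio is at least $1/2$. The summands lie in $[0,\Gamma]$. By Chernoff's bound, each estimate is wrong with conditional probability at most $e^{-n_0/(24\Gamma)}$. For large $C_1$, a union bound shows that no estimate is wrong with probability at least $1-\Gamma^{-3}$.

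On that event each move at least halves $Z(v)$. Since $\sup Z/\inf Z\le\Gamma$, there are at most $\log_2\Gamma$ moves, and the last round makes none. Thus $Z(\tilde\theta)\le8Z_*$, where $Z_*$ is the minimum of $Z$ over the candidates. In particular, $m_2\le8\Gamma$ outside the set $A=\{Z<Z_*\}$.

Exchangeability gives $\mathbb E\pi_0(A)\le\Gamma^{-5}$. Since $\pi\le\Gamma^2\pi_0$, we get $\mathbb E\pi(A)\le\Gamma^{-3}$. Use the last bound in (5) on $A$ and when the pilot fails, and the first bound otherwise. For $N\ge C_0\Gamma\log^2(2\Gamma)$ this gives
$$
\mathbb E\|\pi-\hat\pi_{IS}\|_{TV}\le2\sqrt{8\Gamma/N}+\Gamma^2e^{-N/(64\Gamma)}+10N^{-1/2}\le C_0\sqrt{\Gamma/N}. \tag{6}
$$

### A.2 Error of the Maximum Likelihood Emulator

In this subsection the particles are arbitrary distinct points of $\Theta$, and $z\in\mathbb R^d$ is arbitrary. Constants depend only on $\Theta$ and $\mathcal I$. Put $\eta=d^{-1/p}$ and $\|w\|_d^2=d^{-1}\sum_iw(\theta^{(i)})^2$, with the same notation for vectors. Let $\mathcal P$ be the polynomials of degree at most $J$. Note that $\mathcal T\subset\mathcal P$.

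The reproducing kernel Hilbert space of $R_{\nu,\phi}$ has norm
$$
\|u\|_{\nu,\phi}^2=c_\nu\phi^{-p}\int(1+\phi^2|\omega|^2)^{\nu+p/2}|\mathcal Fu(\omega)|^2\,d\omega,
$$
where $\mathcal F$ is the Fourier transform and $c_\nu$ is positive and continuous in $\nu$. We use two standard facts (Wendland, 2005; Kanagawa et al., 2018).

* **(K1)** For the Gaussian process with covariance $R_{\nu,\phi}$, the conditional variance at $\theta$ given its values on a finite set is at least $u(\theta)^2/\|u\|_{\nu,\phi}^2$, for every nonzero $u$ vanishing on that set.
* **(K2)** For $\lambda>0$ and $w\in\mathbb R^d$,
$$w^\top(\mathbf R_{\nu,\phi}+\lambda I)^{-1}w=\min_u\{\|u\|_{\nu,\phi}^2+\lambda^{-1}d\,\|w-u\|_d^2\}.$$

For a continuous function $u$ on $\mathbb R^p$, define
$$
O_r(u,\theta)=\inf_{P\in\mathcal P}\ \sup_{B(\theta,r)}|u-P| .
$$
This is a seminorm in $u$ that vanishes on $\mathcal P$. Since $O_r(u,\theta)\le O_{2r}(u,\theta')$ whenever $|\theta-\theta'|\le r$,
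$$
O_r(u,\theta)^2\le Cr^{-p}\int_{\mathbb R^p}O_{2r}(u,\theta')^2\,d\theta'. \tag{7}
$$

**Lemma 1.** *For all $\nu\in\mathcal I$ and $r,\phi>0$,*
$$
\int_{\mathbb R^p}O_r(u,\theta)^2\,d\theta\le Cr^p\min(1,r/\phi)^{2\nu}\|u\|_{\nu,\phi}^2 .
$$

*Proof.* Put $\beta=\nu+p/2$, and fix a smooth compactly supported $\chi$ equal to one on $B(0,1)$. For $|\omega|>1$ let $e_\omega(w)=e^{\mathrm i\omega\cdot w}$. For $|\omega|\le1$ let $e_\omega$ be this function minus its Taylor polynomial of degree $J$ at zero. In the second case, every derivative of $\chi e_\omega$ is $O(|\omega|^{J+1})$. So in both cases $\|\chi e_\omega\|_{H^\beta}\le C|\omega|^\beta$.

The $H^\beta$-valued function $\omega\mapsto\mathcal Fu(\omega)\chi e_\omega$ has inverse Fourier transform $\theta\mapsto\chi\,\{u(\theta+\cdot)-P_\theta\}$, where $P_\theta\in\mathcal P$. Plancherel's theorem for Hilbert-valued functions and the embedding $H^\beta\subset L^\infty$ give
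$$
\int O_1(u,\theta)^2\,d\theta\le C\int|\omega|^{2\beta}|\mathcal Fu|^2 .
$$
After rescaling,
$$
\int O_r(u,\theta)^2\,d\theta\le Cr^{2\beta}\int|\omega|^{2\beta}|\mathcal Fu|^2\le Cr^p(r/\phi)^{2\nu}\|u\|_{\nu,\phi}^2 .
$$
This proves the lemma for $r\le\phi$.

If no Taylor polynomial is subtracted, the same argument gives $\int\sup_{B(\theta,1)}u^2\,d\theta\le C\|u\|_{\nu,1}^2$. After rescaling, $\int\sup_{B(\theta,\phi)}u^2\,d\theta\le C\phi^p\|u\|_{\nu,\phi}^2$. For $r>\phi$, cover $B(0,r)$ by $C(r/\phi)^p$ balls of radius $\phi$ and take $P=0$. ∎

We measure the separation of the particles by a geometric mean, which is insensitive to a few close pairs:
$$
b_i=\min\Big\{\eta,\ \min_{j<i}|\theta^{(i)}-\theta^{(j)}|\Big\},\qquad \Lambda=\prod_{i=1}^d(\eta/b_i)^{1/d}\ge1 .
$$

**Lemma 2.** *For all $\nu\in\mathcal I$ and $\phi>0$,*
$$
(\det\mathbf R_{\nu,\phi})^{1/d}\ge c\,\Lambda^{-2\nu}\min(1,\eta/\phi)^{2\nu},\qquad \det(\mathbf R_{\nu,1}+\eta^{2\nu}I)^{1/d}\le C\eta^{2\nu}.
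$$

*Proof.* The determinant of $\mathbf R_{\nu,\phi}$ is the product over $i$ of the conditional variance at $\theta^{(i)}$ given the earlier particles. Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. Put $b=\min(b_i,\phi)$ and $u=\chi((\cdot-\theta^{(i)})/b)$. Then $u$ vanishes at the earlier particles, and
$$
\|u\|_{\nu,\phi}^2=c_\nu(b/\phi)^p\int(1+\phi^2|\omega|^2/b^2)^{\nu+p/2}|\mathcal F\chi|^2\le C(\phi/b)^{2\nu}.
$$
By (K1), the $i$th conditional variance is at least $c(b/\phi)^{2\nu}\ge c\,(b_i/\eta)^{2\nu}\min(1,\eta/\phi)^{2\nu}$. Multiplying over $i$ gives the first bound.

For the second bound, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of
$$
\mathbf R_{\nu,1}=\int v_\omega v_\omega^*\,S_\nu(\omega)\,d\omega,\qquad v_\omega=(e^{\mathrm i\omega\cdot\theta^{(i)}})_i .
$$
For $r\le1$, cover $\Theta$ by a grid of cubes of side $r$. Let $U\subset\mathbb C^d$ consist of the values at the particles of functions that are polynomials of degree at most $J$ on each cube. Then $\dim U\le Cr^{-p}$. Taylor's theorem gives $\operatorname{dist}(v_\omega,U)^2\le Cd\min(1,r|\omega|)^{2J+2}$. Taking the trace of $\mathbf R_{\nu,1}$ on $U^\perp$, and using $J+1>\nu$,
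$$
\sum_{j>\dim U}\lambda_j\le Cd\int\min(1,r|\omega|)^{2J+2}|\omega|^{-2\nu-p}\,d\omega\le Cd\,r^{2\nu}.
$$
For $j$ larger than a constant, choose $r\asymp j^{-1/p}$ so that $\dim U\le j/2$. For the remaining $j$, use $\lambda_j\le d$. In both cases
$$
\lambda_j\le Cd\,j^{-1-2\nu/p}=C\eta^{2\nu}(d/j)^{1+2\nu/p}.
$$
The second bound follows because $\prod_{j\le d}(d/j)\le e^d$. ∎

The factor $\min(1,\eta/\phi)^{2\nu}$ appears both in Lemma 1 at $r=\eta$ and in Lemma 2. It cancels in the proof below, which is why the range needs no constraint.

We also need a measure of the holes in the design. On the unit cube, $\sup|\nabla P|\le C\sup|P|$ for $P\in\mathcal P$. Hence there is an integer $M$ with the following property. If a cube is cut into $M^p$ congruent subcubes and one point is taken from each, then the supremum of $|P|$ on the cube is at most twice its maximum at those points.

Call a closed axis-parallel cube *full* if each of its $M^p$ subcubes contains a particle. Let $W(\theta)$ be the smallest $2^l$, with $l\ge0$ and $2^l\eta\le1$, such that $B(\theta,2^l\eta)$ contains a full cube of side $\kappa2^l\eta$. Set $W(\theta)=\infty$ if there is none.

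**Proposition 1 (oracle inequality).** *Suppose $W<\infty$ on $\Theta$, and let $\hat f$ be the output of Step 2 for an arbitrary $z\in\mathbb R^d$. Let $g=t_0+u$ with $t_0\in\mathcal T$ and $u\in H^m$, and put*
$$
\mathcal E^2=\|z-g\|_d^2+\eta^{2m}\|u\|_{H^m}^2 .
$$
*Then*
$$
\int_\Theta(\hat f-g)^2\,W^{-\gamma}\le C\Lambda^\gamma\mathcal E^2,\qquad \sup_\Theta\,(\hat f-g)^2\,W^{-\gamma}\le Cd\,\Lambda^\gamma\mathcal E^2 . \tag{8}
$$

*Proof.* For any value of $(t,\sigma^2,\tau^2,\phi,\nu)$, define
$$
D=(\det\Sigma)^{1/d},\qquad Q=(z-\mathbf t)^\top\Sigma^{-1}(z-\mathbf t),\qquad G=DQ/d .
$$

*The criterion $G$ controls the predictor.* Write the predictor (1) at this parameter value as $\hat f=t+\hat u$. We have $Q=\sigma^2a^\top\mathbf R_{\nu,\phi}a+\tau^2|a|^2$, and the residual vector is $\tau^2a$. Therefore
$$
d\,\|z-\hat f\|_d^2\le\tau^2Q,\qquad \|\hat u\|_{\nu,\phi}^2=\sigma^4a^\top\mathbf R_{\nu,\phi}a\le\sigma^2Q .
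$$
Monotonicity of the determinant and Lemma 2 give
$$
D\ge\tau^2,\qquad D\ge c\,\sigma^2\Lambda^{-2\nu}\min(1,\eta/\phi)^{2\nu}.
$$
For $r\ge\eta$ we have $r^p\min(1,r/\phi)^{2\nu}\le(r/\eta)^{\gamma-1}d^{-1}\min(1,\eta/\phi)^{2\nu}$. Lemma 1 now yields, for every parameter value and every $r\ge\eta$,
$$
\|z-\hat f\|_d^2\le G,\qquad \int O_r(\hat f,\theta)^2\,d\theta\le C(r/\eta)^{\gamma-1}\Lambda^\gamma G . \tag{9}
$$

*The likelihood makes $G$ small.* The log-likelihood $\ell$ satisfies
$$
-2\ell/d-\log(2\pi e)=\log D+Q/d-1\ge\log G,
$$
with equality when $Q=d$. Multiplying $\Sigma$ by a scalar leaves $G$ unchanged, so the infimum of the left side is $\log\inf G$. If $\inf G>0$, the fit in Step 2 therefore has $G\le e^2\inf G$.

The supremum of $\ell$ is infinite exactly when $\inf G=0$. In that case, apply (9) and (7) with $r\ge\max(\eta,\operatorname{diam}\Theta)$. They show that $z$ is a limit of value vectors of polynomials in $\mathcal P$, so it is itself such a vector. The polynomial chosen in Step 2 then satisfies (9) with $G=0$.

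To bound $\inf G$, take $t=t_0$ and $\Sigma=\mathbf R_{\nu_0,1}+\eta^{2\nu_0}I$. Lemma 2 and (K2) give
$$
\inf G\le C\eta^{2\nu_0}d^{-1}\big\{\|u\|_{\nu_0,1}^2+\eta^{-2\nu_0}d\,\|z-g\|_d^2\big\}\le C\mathcal E^2 .
$$
Put $w=\hat f-g$. Lemma 1 also gives $\int O_r(g,\theta)^2\,d\theta\le Cr^{2m}\|u\|_{H^m}^2$, and $2m\le\gamma-1$. Hence, for $r\ge\eta$,
$$
\|w\|_d^2\le C\mathcal E^2,\qquad \int O_r(w,\theta)^2\,d\theta\le C(r/\eta)^{\gamma-1}\Lambda^\gamma\mathcal E^2 . \tag{10}
$$

*From the particles to $\Theta$.* Suppose $W(\theta)=2^l$. Put $r=2^l\eta$, let $A\subset B(\theta,r)$ be a full cube of side $\kappa r$, and let $P$ attain $O_r(w,\theta)$. By scaling and equivalence of norms on $\mathcal P$, we have $|P(\theta)|\le C\sup_A|P|$. Since $A$ is full, this is at most $C\max_{\theta^{(i)}\in A}|P(\theta^{(i)})|$. It follows that
$$
w(\theta)^2\le C\,O_r(w,\theta)^2+C\sum_{i:\,|\theta^{(i)}-\theta|\le r}w(\theta^{(i)})^2 . \tag{11}
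$$
The second bound in (8) follows from (11), (7) and (10).

For fixed $r$, the sum in (11) has integral at most $Cr^pd\,\|w\|_d^2=C2^{lp}\|w\|_d^2$ over $\theta$. So (10) gives
$$
\int_{\{W=2^l\}}w^2\le C2^{l(\gamma-1)}\Lambda^\gamma\mathcal E^2 .
$$
Multiplying by $2^{-l\gamma}$ and summing over $l$ proves the first bound in (8). ∎

### A.3 Random Particles

**Lemma 3.** *Suppose Assumptions 4 and 5 hold. For every $a\ge1$ there is a constant $C_a$, depending only on $a,\Theta,\mathcal I,c_\psi$, such that for $d\ge C_a$,*
$$
\mathbb E\Lambda^a\le C_a,\qquad \sup_{\theta\in\Theta}\mathbb E\big[W(\theta)^a;\,W(\theta)<\infty\big]\le C_a,
$$
*and the event $\Omega_d=\{\sup_\Theta W\le C_a(\log d)^{1/p}\}$ has probability at least $1-d^{-a}$.*

*Proof.* Given its predecessors, $\theta^{(i)}$ has density at most $c_i$. Here $c_i=c_\psi$ in case 1 of Assumption 5, and $c_i=\{d/(d-i+1)\}^p$ in case 2. In both cases $\prod_ic_i\le C^d$.

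For $v\ge1$, the conditional probability that $\eta/b_i>v$ is at most $Cc_i\,d(\eta/v)^p\le Cc_i/v$. So the conditional mean of $(\eta/b_i)^{1/2}$ is at most $Cc_i$. Successive conditioning gives $\mathbb E\Lambda^{d/2}\le C^d$. Jensen's inequality proves the first claim for $d\ge2a$.

Next, every cube $A\subset\Theta$ satisfies
$$
\mathbb P(A\text{ contains no particle})\le Ce^{-cd|A|}. \tag{12}
$$
In case 1 this probability is at most $(1-|A|/c_\psi)^d$.

In case 2 we may assume that $d|A|$ exceeds a large constant. Then $A$ contains a box $A'$ whose sides are unions of strata, with $|A'|\ge2^{-p}|A|$. In each coordinate, the indicators that the particles fall in the corresponding side of $A'$ form a random permutation of a fixed vector. Such vectors are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables (Joag-Dev and Proschan, 1983). So the indicators of $\{\theta^{(i)}\in A'\}$ are negatively associated. They all vanish with probability at most $(1-|A'|)^d$, which proves (12).

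Assumption 4 and (12) give $\mathbb P\{W(\theta)>2^l\}\le C\exp(-c2^{lp})$ whenever $2^l\eta\le1$. This proves the second claim.

Finally, take $r=2^l\eta$, where $2^l$ is within a factor two of $C'(\log d)^{1/p}$. Then $r\le1$ for large $d$. A grid of side $\kappa r/(2M)$ has at most $Cd$ cells contained in $\Theta$. For large $C'$, (12) shows that all of them are occupied with probability at least $1-d^{-a}$. On that event every cube of side $\kappa r$ in $\Theta$ is full, so $\sup W\le2^l$. ∎

### A.4 Error of the Normalising Function Emulation Algorithm

Define $\Omega_d$ with $a=\max(2,m/p)$. We may assume that $d$ exceeds a constant, because otherwise $\Delta=1$ satisfies the stated bounds. Proposition 1, the Cauchy–Schwarz inequality and Lemma 3 give, for any possibly random $g$ as in Proposition 1,
$$
\mathbb E\big[\|\hat f-g\|_1;\Omega_d\big]\le C\,\mathbb E\Big[\Lambda^{\gamma/2}\Big(\int_\Theta W^\gamma\Big)^{1/2}\mathcal E;\ \Omega_d\Big]\le C(\mathbb E\mathcal E^2)^{1/2}. \tag{13}
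$$

*Part (a).* Choose $g=t_0+u$ attaining $\epsilon(d)$ within a factor two. Both $e^f$ and $e^{f_N}$ lie in $[1/\Gamma,\Gamma]$, so $\mathbb E\{f_N(\theta)-f(\theta)\}^2\le\Gamma^4/N$ for each $\theta$. The particles are independent of the simulations and have bounded marginal densities. Therefore
$$
\mathbb E\mathcal E^2\le2\Gamma^4/N+C\|f-g\|_2^2+\eta^{2m}\|u\|_{H^m}^2\le C\{N^{-1}+\epsilon(d)^2\}.
$$
By (13), $\mathbb E[\|\hat f-f\|_1;\Omega_d]\le C\{N^{-1/2}+\epsilon(d)\}$.

Truncation does not increase $|\hat f-f|$, and it bounds this difference by $2\log\Gamma$. Also $\pi\le c_p\Gamma^2$. So (3) gives $\Delta:=\|\pi-\hat\pi_{GP}\|_{TV}\le C\|\hat f-f\|_1$. The complement of $\Omega_d$ contributes at most $d^{-m/p}\le\epsilon(d)$ to $\mathbb E\Delta$. Since $\hat\pi_{GP}\le c_p\Gamma^3$, inequality (4) supplies the term $\rho^n$.

Restrictions of $H^m$ functions are dense in $L^2(\Theta)$, so $\epsilon(d)\to0$. If $f$ has an extension $F\in H^s$, define $u$ by $\mathcal Fu=\mathcal FF\cdot1_{\{|\omega|\le1/\eta\}}$. Then $\|f-u\|_2\le\eta^s\|F\|_{H^s}$ and $\eta^m\|u\|_{H^m}\le C\eta^s\|F\|_{H^s}$. This gives the stated rate.

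*Part (b).* Now $\widehat Z_{IS}$ has an extension $v$ with $\|v\|_{H^m}\le B$. Let $\Phi$ be a smooth function with $\Phi(0)=0$ that equals the logarithm on $[1/\Gamma,\Gamma]$. We use the composition estimate $\|\Phi(v)\|_{H^m}\le C(\Phi,\sup|v|)\|v\|_{H^m}$ (Bahouri, Chemin and Danchin, 2011, Theorem 2.87). Since $m>p/2$, it shows that $g=\Phi(v)$ extends $f_N$ and has $H^m$ norm at most $C$. For this $g$, we have $\mathcal E\le C\eta^m$ for every realisation of the simulations.

Let $\Omega_d'=\Omega_d\cap\{\Lambda^\gamma\le d^{\nu_0/p}\}$. By Lemma 3 and Markov's inequality with a high moment, its complement has probability at most $Cd^{-a}$. On $\Omega_d'$, (8) gives
$$
\sup_\Theta(\hat f-f_N)^2\le Cd^{-\nu_0/p}(\log d)^{\gamma/p}, \tag{14}
$$
which is at most one for large $d$. Then $\hat\pi_{GP}\le e^2\hat\pi_{IS}\le e^2c_p\Gamma^2$, so (4) supplies the term $\rho^n$.

Put $\Delta=\|\pi-\hat\pi_{GP}\|_{TV}$ on $\Omega_d'$ and $\Delta=1$ elsewhere. By (3) and (13),
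$$
\mathbb E\Delta\le\mathbb E\|\pi-\hat\pi_{IS}\|_{TV}+Cd^{-m/p}.
$$
Both bounds on $\mathbb E\Delta$ now follow from Section A.1.

The event $\Omega_d'$ does not depend on $N$. By the Borel–Cantelli lemma, it almost surely holds for all large $d$. So (14) gives $\|\hat\pi_{IS}-\hat\pi_{GP}\|_{TV}\to0$ uniformly in $N$. The strong law, Fubini's theorem and bounded convergence in (3) give $\|\pi-\hat\pi_{IS}\|_{TV}\to0$ almost surely. Hence $\Delta\to0$ almost surely. ∎

## Appendix B: Proof of Theorem 2

Choose $g=t_0+u$ equal to $f$ on $\Theta$, with $\|u\|_{H^m}=B_f$. Let $\zeta=e^{f_N-f}$ as before. Since $\operatorname{Var}\zeta(\theta)=\chi^2(P_\theta\|P_{\tilde\theta})/N$, we have $\mathbb E\|\zeta-1\|_d^2\le CV/N$.

By Lemma 3 and Markov's inequality, for large $d$ the following hold together with probability at least $1-\alpha$:
$$
\|\zeta-1\|_d\le C\sqrt{V/N},\qquad \Lambda\le C,\qquad \sup W\le C(\log d)^{1/p},\qquad \int W^\gamma\pi^2\le C\|\pi\|_2^2 .
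$$
Here $C$ depends only on $\alpha,\Theta,\mathcal I,c_\psi$. Work on this event and take $C_\alpha$ large.

The condition on $\varepsilon$ gives $\max_i|\zeta(\theta^{(i)})-1|\le\sqrt d\,\|\zeta-1\|_d\le1/2$. So $z$ is finite, $\|z-f\|_d\le2\|\zeta-1\|_d$, and $\mathcal E\le C\varepsilon$. The second bound in (8) then gives $\sup_\Theta|\hat f-f|\le1$. By (3) and the first bound in (8),
$$
\|\pi-\hat\pi_{GP}\|_{TV}\le2\int\pi|\hat f-f|\le2\Big(\int W^\gamma\pi^2\Big)^{1/2}\Big(\int(\hat f-f)^2W^{-\gamma}\Big)^{1/2}\le C\|\pi\|_2\,\varepsilon .
$$
Finally $\hat\pi_{GP}\le e^2\pi$, and (4) completes the proof. ∎

## Appendix C: Proof of Theorem 3

In both parts we cut $\Theta$ into $L$ congruent cubes $A_1,\dots,A_L$, where $L$ is a $p$th power. Models are indexed by signs $\varsigma\in\{-1,1\}^L$, and $\varsigma^j$ denotes $\varsigma$ with its $j$th sign reversed. We bound the risk averaged over uniformly random signs. The observation is $x=0$, with $h(0\mid\theta)=1$ and $\mu\{0\}=1$.

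### C.1 Lower Bound in the Number of Simulations

We use Assouad's method (see Tsybakov, 2009). Take the largest admissible $L\le\Gamma-1$, so that $L\ge c\Gamma$. In each $A_j$ place two smooth bumps $\chi_j^+$ and $\chi_j^-$ with disjoint supports. All the bumps are translates of one function with values in $[0,1]$ and integral $c/L$.

Add sample points $(j,\pm)$. For $\delta\le1/2$, set
$$
h((j,\pm)\mid\theta)=1+L\chi_j^\pm(\theta),\qquad \mu_\varsigma\{(j,\pm)\}=\frac{1\pm\delta\varsigma_j}{2L}.
$$
Then $1\le h\le\Gamma$, the function $h$ does not depend on $\varsigma$, and
$$
Z_\varsigma=2+\tfrac12\sum_j\big\{(1+\delta\varsigma_j)\chi_j^++(1-\delta\varsigma_j)\chi_j^-\big\}\in[2,3].
$$
By symmetry, $\int1/Z_\varsigma$ does not depend on $\varsigma$. Hence $\int_{A_j}|\pi_\varsigma-\pi_{\varsigma^j}|\ge c\delta/L$.

Let $\xi=d\mu_{\varsigma^j}/d\mu_\varsigma$. It equals one except at $(j,\pm)$, where $\xi\in[1/3,3]$ and $|\xi-1|\le4\delta$. For one simulation at any $\theta$, the Kullback–Leibler divergence between the two models is
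$$
\log\mathbb E\xi-\mathbb E\log\xi\le\mathbb E(\xi-1-\log\xi)\le C\delta^2P_\theta\{(j,+),(j,-)\},
$$
with expectations taken under $\varsigma$.

Let $\mathbb P_\varsigma$ be the law of the whole run, and let $N_j$ count the simulations that return $(j,\pm)$. The chain rule gives $\mathrm{KL}(\mathbb P_\varsigma\|\mathbb P_{\varsigma^j})\le C\delta^2\mathbb E_\varsigma N_j$. Since $\sum_jN_j\le N$, the inequalities of Pinsker and Jensen give
$$
\frac1L\sum_j\|\mathbb P_\varsigma-\mathbb P_{\varsigma^j}\|_{TV}\le C\delta\sqrt{N/L}.
$$
This is at most $1/2$ when $\delta=c'\min\{1,\sqrt{L/N}\}$ with $c'$ small.

For any output, the errors on $A_j$ against $\pi_\varsigma$ and $\pi_{\varsigma^j}$ sum to at least $c\delta/L$. Their expectations under the respective laws therefore sum to at least $(c\delta/L)(1-\|\mathbb P_\varsigma-\mathbb P_{\varsigma^j}\|_{TV})$. Summing over $j$ and averaging over $\varsigma$ gives a risk of at least $c\delta$. ∎

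### C.2 Lower Bound in the Number of Particles

We use the averaging argument of Bakhvalov (1959). Take the smallest admissible $L\ge2d$. Fix a nonzero smooth $\chi$ supported in the open unit cube, with $\int\chi=0$ and $|\chi|\le1/3$. Let $\chi_j$ be its copy rescaled to $A_j$, and put
$$
v=L^{-s/p}\sum_j\varsigma_j\chi_j .
$$
Use the sample space $\{0,1\}$ with counting measure, and set $h(1\mid\theta)=(1-v(\theta))/(1+v(\theta))\in[1/2,2]$. Then $Z=2/(1+v)$ and $\pi_\varsigma=1+v$.

For each integer $i\ge0$, the functions $h(1\mid\cdot)-1$ and $\log(Z/2)$ have $H^i$ norm at most $C_iL^{(i-s)/p}$. By interpolation, their $H^s$ norms are bounded.

Simulations and evaluations at a point of $A_j$ depend only on $\varsigma_j$. Reveal this sign to the procedure whenever it selects a point in $A_j$. At least $L/2$ cubes remain unvisited, and given the run their signs are still uniform. Each such cube contributes at least $L^{-s/p}\|\chi_j\|_1=cL^{-1-s/p}$ to the conditional expected $L^1$ error. The risk is therefore at least $cL^{-s/p}\ge c'd^{-s/p}$. ∎

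## Appendix D: Proof of Corollary 1

Proposition 1 holds for every data vector. Apply Section A.4 to $\log h(x\mid\cdot)-f$ and its estimate $\log h(x\mid\cdot)-f_N$, whose difference is still $f_N-f$. In part (a), the truncation interval contains the range of the target and has length $3\log\Gamma$, so again $\hat\pi_{GP}\le c_p\Gamma^3$. In part (b), the composition estimate also bounds $\|\log h(x\mid\cdot)\|_{H^m(\Theta)}$. The remaining steps are unchanged. ∎

## References

Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing* 26.

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta* 4.

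Boland, A., Friel, N. and Maire, F. (2018). Efficient MCMC for Gibbs random fields using pre-computation. *Electronic Journal of Statistics* 12.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Habeck, M., Rudolf, D. and Sprungk, B. (2020). Stability of doubly-intractable distributions. arXiv:2004.07310.

Haran, M., Kang, B. and Park, J. (2026). Algorithms for models with intractable normalizing functions. arXiv:2603.17460.

Harris, D. G. and Kolmogorov, V. (2024). Parameter estimation for Gibbs distributions. *ACM Transactions on Algorithms* 21.

Helin, T., Stuart, A. M., Teckentrup, A. L. and Zygalakis, K. C. (2023). Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures. arXiv:2302.04518.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11.

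Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

Karvonen, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA Journal on Uncertainty Quantification* 11.

Karvonen, T. and Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research* 24.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification* 8.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis* 44.

Liang, F. (2010). A double Metropolis–Hastings sampler for spatial models with intractable normalizing constants. *Journal of Statistical Computation and Simulation* 80.

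Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4.

Park, J. and Haran, M. (2020). A function emulation approach for doubly intractable distributions. *Journal of Computational and Graphical Statistics* 29. arXiv:1806.07934.

Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Mathematics of Computation* 87.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* 8.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics* 13.

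Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik* 101.

Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *Journal of Machine Learning Research* 22.
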